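# What a Router Bias Buys: Logarithmically Many Linear Experts at Infinite Width and Finite Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the maximal update parametrisation, the experts of an infinitely wide soft Mixture-of-Experts (MoE) fail to specialise in any fixed number of steps. Dhir, Cevher and Vankadara, who showed this, propose a router bias as a remedy. We determine how much that remedy can achieve. We study their network at infinite width, with linear experts, scalar output and bounded inputs, and train all layers by SGD for a fixed number of steps. For every bias, all but $O(\log(1/\varepsilon))$ experts can be deleted before training, and the rest rescaled, so that predictions change by at most $\varepsilon$ throughout training. The choice of experts does not use the data. The constant depends on the learning rate and the horizon, but not on the number of experts, the input dimension or the batch size. For sigmoid gates the logarithm is optimal, already after three steps with a Gaussian bias. For softmax gates $o(\log(1/\varepsilon))$ experts suffice. In contrast, we give an example where one step of bias-free Top-K routing produces experts that need $\Omega(\varepsilon^{-2})$ dimensions to approximate. We also prove weaker upper bounds for router noise and for smooth non-linear experts.

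## 1 Introduction

MoE architectures add capacity by adding experts, and rely on a router to make those experts learn different functions [7, 10]. Adding experts is useful only if training makes them different enough.

Infinite-width analysis has exposed an obstacle. Dhir et al. [5] derive a maximal update parametrisation, μP-MoE, and show that under soft routing it leaves all experts identically distributed at every fixed step (their Proposition 4.2). They identify two ways to break this symmetry: adding a bias or noise to the router logits, and Top-K routing. Their criterion for specialisation is that the router logits are not all equal. They note that this is only a necessary condition. It cannot distinguish a network with two useful experts from one with a thousand.

We ask how far their positive result on the router bias can be strengthened. At infinite width the initial weights of an expert average out, so its bias is all that distinguishes it from the others. One number per expert turns out to give very little diversity. Our contributions, all for SGD over a fixed horizon at infinite width (Setting 2.3), are as follows:

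- For linear experts and any bias, the experts lie within $Ce^{-cr}$ of an $r$-dimensional subspace. A reweighted network with $r$ experts, chosen from the bias alone, follows the whole training trajectory to the same accuracy (Theorem 4.1). With $D$ draws of router noise the bound is $Ce^{-cr^{1/D}}$.
- For sigmoid gates and a Gaussian bias the rate is optimal. With a small fixed learning rate and enough experts, three steps can produce a predictor at distance $e^{-Cr}$ from every MoE with $r$ linear experts and a linear router (Theorem 4.2).
- For smooth two-layer experts with a bias, the trained network can be pruned to $r$ experts with an error smaller than any power of $1/r$ (Theorem 4.3).
- With half of the experts active and no bias, one Top-K step can leave linear experts at distance $\Omega(r^{-1/2})$ from every $r$-dimensional subspace (Proposition 5.1). The two symmetry breaking mechanisms are therefore exponentially far apart.

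## 2 Setup and Background

### 2.1 Mixture of Experts

We use the network of [5, Definition 2.1] with scalar output. The router and readout weights are multiplied by $n$, so that their entries have order one.

**Definition 2.1 (Soft MoE Network).** The parameters are an input layer $U\in\mathbb R^{n\times d}$, a readout $v\in\mathbb R^n$, and, for each of the $m$ experts, a matrix $W_k\in\mathbb R^{n\times n}$, a router row $\rho_k\in\mathbb R^n$ and a scalar $\beta_k$. Put
$$a_k=U^\top\rho_k/n,\qquad w_k=U^\top W_k^\top v/n .$$
Expert $k$ predicts $w_k\cdot x$. At step $t$ the logits and the output are
$$h_{k,t}(x)=b_{k,t}+\beta_{k,t}+a_{k,t}\cdot x,\qquad f_t(x)=\sum_k g_{k,t}(x)\,w_{k,t}\cdot x .$$
The gates are $g=\mathrm{softmax}(h)$ or $g_k=\sigma(h_k)/m$, where $\sigma$ is the sigmoid.

The *offsets* $b_t\in\mathbb R^m$ are prescribed, and we condition on them if they are random. Let $D$ be the number of distinct vectors among $b_0,\dots,b_T$. A router bias has $D=1$, and $\beta$ is its learned part. Noise redrawn at each step has $D\le T+1$.

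### 2.2 Parametrisation and Scaling

The source fixes the powers of $n$ and leaves constants free. To compare different $m$ we must say how those constants depend on $m$. Define a scale $M\ge1$ and *seeds* $z_{k,t}\in[0,1]$ by
$$\text{softmax: } M=\frac1{\max_{k,t}\mathrm{softmax}(b_t)_k},\quad z_{k,t}=M\,\mathrm{softmax}(b_t)_k;\qquad\quad \text{sigmoid: } M=m,\quad z_{k,t}=\sigma(b_{k,t}).$$

**Definition 2.2 (μP-MoE).** Initially $\beta=0$, the entries of $U,v,\rho_k$ are $\mathcal N(0,1)$, and those of $W_k$ are $\mathcal N(0,1/n)$, all independent. The SGD learning rates of $U,\rho_k,W_k,v,\beta_k$ are respectively
$$\eta_1n,\qquad \eta_2Mn,\qquad \eta_3M,\qquad \eta_4n,\qquad \eta_5M,\qquad\text{with }\eta_1,\dots,\eta_5\in[0,\eta].$$

The choice $\eta_1=\eta_4=\eta$ and $\eta_2=\eta_3=\eta_5=\eta/M$ gives the rates of [5, Table 1]. We allow the extra factor $M$ so that experts can move by order one however large $m$ is. Our bounds are therefore not caused by each expert receiving a small share of the gradient.

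**Setting 2.3.** The horizon $T$ and the bound $\eta$ are fixed. The batches are arbitrary finite sets of examples $(x,y)$ with $|x|\le1$, and do not depend on $n$. The loss derivative $\chi=\partial_f\ell(f,y)$ is 1-Lipschitz in $f$ and at most 1 in modulus at $f=0$. This includes the logistic loss, and the square loss with $|y|\le1$. We let $n\to\infty$ with everything else fixed.

### 2.3 Measuring Specialisation

**Definition 2.4 (Diversity).** The diversity of the experts beyond rank $r$ is
$$\mathrm{div}_r(t)=\min_{\dim E\le r}\ \max_k\ \mathrm{dist}(w_{k,t},E),$$
where $E$ ranges over linear subspaces of $\mathbb R^d$.

Identical experts have $\mathrm{div}_1=0$. Our second measure asks how many experts are needed to reproduce training.

**Definition 2.5 (Reweighted Network).** Given multiplicities $\omega\in[0,\infty)^m$, delete the experts with $\omega_k=0$. Multiply each remaining gate by $\omega_k$, before normalisation in the softmax case. Divide the learning rates of $W_k,\rho_k,\beta_k$ and the initial variances of $W_k,\rho_k$ by $\omega_k$. All other constants are unchanged. Write $f^\omega_t$ for the output of this network, trained from scratch on the same batches.

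This is again a μP-MoE, with width-independent multipliers.

### 2.4 Tensor Programs for Infinite Width Limits

We use the Master Theorem [14, 15] in the following form. Consider a finite computation that starts from independent Gaussian vectors and matrices, and uses matrix-vector products, pseudo-Lipschitz coordinatewise maps and coordinate averages. Each vector $\mathbf x$ is assigned a random variable $Z^{\mathbf x}$, and each average converges almost surely to the corresponding expectation. Coordinatewise maps act directly on these variables. If $W$ has $\mathcal N(0,s^2/n)$ entries, then
$$Z^{W\mathbf x}=\hat Z^{W\mathbf x}+s^2\sum_{\mathbf y}Z^{\mathbf y}\,\mathbb E\Big[\partial Z^{\mathbf x}/\partial\hat Z^{W^\top\mathbf y}\Big],\tag{1}$$
where the sum is over earlier products $W^\top\mathbf y$. The $\hat Z^{W\mathbf x}$ are centred and jointly Gaussian, with covariances $s^2\,\mathbb E Z^{\mathbf x}Z^{\mathbf x'}$. The families belonging to different matrices, to their transposes and to the initial vectors are independent.

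## 3 Related Work

Dhir et al. [5] show that a bias makes the experts differ, without measuring the difference. Jiang et al. [8] and Vankadara et al. [12] develop mean-field descriptions and scaling rules when the number of experts also grows. Liao and Kyrillidis [9] prove specialisation in a teacher-student model, driven by each expert's initial alignment with the teacher. That source of diversity disappears in the present limit. To our knowledge, no earlier work bounds the number of experts that a bias can make useful. Our solution of the limit extends calculations for dense linear networks [1, 3].

The closest result in method is that of Wang et al. [13]. They use moment matching to compress smooth permutation-invariant systems, including training dynamics, to polylogarithmically many objects. The power of the logarithm grows with the dimension of one object. An expert has $n^2$ parameters, so this gives no bound in our limit. We show that the relevant dimension is one, prove the required regularity uniformly in $m$ and $d$, and obtain a matching lower bound from a trained network. Moment matching itself goes back to Carathéodory and Tchakaloff (see [2]). That holomorphic families are close to low-dimensional spaces is a standard principle [4, 11].

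## 4 Scaling Soft MoEs with a Router Bias

In this section all quantities are infinite-width limits.

### 4.1 A Logarithmic Ceiling

**Theorem 4.1** *(Few experts reproduce training)*. Consider a soft MoE with linear experts under μP-MoE, in Setting 2.3. There are $C,c>0$, depending only on $\eta$ and $T$, such that the following hold for all $m$ and $d$, all offsets, and every $r\ge D$.

1. For all batches and all $t\le T$, $\ \mathrm{div}_r(t)\le C\exp(-c\,r^{1/D})$.
2. There are multiplicities $\omega$ with at most $r$ non-zero entries, computed from the offsets alone, such that for all batches
$$\max_{t\le T}\ \sup_{|x|\le1}|f_t(x)-f_t^\omega(x)|\le C\exp(-c\,r^{1/D}).$$

For softmax gates $c$ can be any positive number, with $C$ depending also on $c$.

The proof is in Appendix B. With a bias, $O(\log(1/\varepsilon))$ experts reproduce the predictions to accuracy $\varepsilon$, and $o(\log(1/\varepsilon))$ suffice for softmax. The outputs are bounded, so the same holds for the training and test losses.

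**Mechanism:** In the limit, every expert responds to its own gradients through the same linear kernel (Proposition A.1). Hence $w_{k,t}=w_t(z_k)$ for a single curve $w_t$. This curve is holomorphic near $[0,1]$, however widely the biases are spread. The shared layers see the experts only through sums of holomorphic functions of the seeds. A few moments of the seeds determine these sums to exponential accuracy. Softmax gates are entire functions of the seed, whereas sigmoid gates have poles, and this explains the different rates.

### 4.2 The Ceiling Is Attained

The next result shows that no method of compression gives a better rate, even if it uses the data and refits every weight.

**Theorem 4.2** *(Matching lower bound)*. There is an absolute constant $\eta_0>0$ with the following property. Use linear experts, sigmoid gates, the square loss, and a bias with independent $\mathcal N(0,\sigma_b^2)$ entries, $\sigma_b>0$. Let $\eta_1=\dots=\eta_4=\eta\in(0,\eta_0]$ and $\eta_5\in[0,\eta]$. Then there is $C=C(\eta,\sigma_b)$ such that, for every $r\ge1$, there are three batches in dimension $d\le Cr$, independent of $m$ and of the bias, for which the following holds. With probability at least $1-Cr\,e^{-m/(Cr)}$ over the bias,
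$$\mathrm{div}_r(3)\ge e^{-Cr}\qquad\text{and}\qquad\sup_{|x|\le1}|f_3(x)-\tilde f(x)|\ge e^{-Cr}$$
for every $\tilde f$ that depends on $x$ through at most $2r$ linear functionals.

Every MoE with $r$ linear experts and a linear router is such an $\tilde f$, whether its gating is soft or sparse. Thus the worst-case number of experts needed to reproduce a biased sigmoid MoE is $\Theta(\log(1/\varepsilon))$ for every fixed $T\ge3$. The proof is in Appendix C.

**Mechanism:** The first step makes each expert proportional to its seed. The second gives each expert a different router slope. The third writes the resulting gate values into fresh input coordinates. Different gates have their poles in different places, which forces them to be quantitatively independent.

### 4.3 Non-linear Experts

**Theorem 4.3** *(Smooth experts)*. Replace $w_k\cdot x$ by $f_k(x)=v^\top W_k\phi(Y_kUx)/n$, where $Y_k\in\mathbb R^{n\times n}$ is initialised and trained like $W_k$. Suppose that $\phi$ is smooth and each of its derivatives of positive order is bounded. In Setting 2.3 with $D=1$, for every $A>0$ there is $C=C(A,\eta,T,\phi)$ such that, for all $r\ge1$ and $t\le T$, uniformly on the unit ball:

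1. All the functions $f_{k,t}$ lie within $Cr^{-A}$ of one $r$-dimensional function space.
2. Applying the multiplicities of Theorem 4.1 to the gates of the trained network changes $f_t$ by at most $Cr^{-A}$.

This covers tanh, GELU and SiLU. The surviving experts are still chosen in advance, but here the others are removed after training. The proof is in Appendix E.

## 5 Scaling Sparse MoEs

Without a bias, Top-K acts on the vanishing fluctuations of the initial logits [5, Proposition 5.1]. These supply $d$ random numbers per expert, where a bias supplies one.

**Proposition 5.1** *(Top-K gives polynomial diversity)*. Use linear experts, sigmoid gates, zero offsets, the square loss and $\eta_1=\dots=\eta_4=\eta>0$. Keep only the $K=m/2$ largest gates for each input, and hold this mask fixed when differentiating. Let $d=2r$, let $m\ge200r$ be even, and take one step on the batch $\{(e_i,1):i\le d\}$. Then
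$$\liminf_{n\to\infty}\ \mathbb P\Big(\mathrm{div}_r(1)\ge\frac{\eta}{12\sqrt r}\Big)\ge0.9 .$$

The proof is in Appendix D. At accuracy $\varepsilon$, Top-K can therefore occupy $\Omega(\varepsilon^{-2})$ dimensions after one step. With the same learning rates, no bias and no data let soft routing occupy more than $O(\log(1/\varepsilon))$ dimensions over a fixed horizon.

## 6 Discussion

A router bias removes the exact collapse of soft MoEs, but an approximate collapse remains. Over a fixed horizon, the benefit of further linear experts decays exponentially, and tuning the law of the bias cannot prevent this.

Our results have several limits. We treat SGD only, and we do not track how the constants grow with $T$. The width needed to reach the limit may depend on $m$ and $d$. The noise is shared by all examples in a step. We prove optimality only for sigmoid gates with $D=1$. The Top-K comparison concerns the experts themselves and does not assert a gap in test loss.

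## Appendix Roadmap

- **Appendix A** solves the infinite-width dynamics in closed form.
- **Appendix B** constructs the curve of experts and proves Theorem 4.1.
- **Appendix C** proves the lower bound, Theorem 4.2.
- **Appendix D** treats Top-K routing.
- **Appendix E** treats non-linear experts.

## A Infinite Width Limit for Soft MoE

We treat a general reweighted network. The original one has $\omega=\mathbf 1$. Put $\vartheta=1/M\le1$ and $\mu_k=\vartheta\omega_k$, and let $\langle\cdot\rangle_t$ be the average over batch $t$.

Suppress $t$ and write $u_k=\beta_k+a_k\cdot x$. The gate of expert $k$ is $\mu_k\gamma_k$, and the derivative of the loss in its logit is $\mu_k\pi_k$, where
$$\begin{aligned}
\text{softmax:}\quad&\gamma_k=\frac{z_ke^{u_k}}{\Lambda},\quad \Lambda=\sum_j\mu_jz_je^{u_j},&&\pi_k=\chi\,\gamma_k\,(w_k\cdot x-f),\\
\text{sigmoid:}\quad&\gamma_k=\frac{z_ke^{u_k}}{1-z_k+z_ke^{u_k}},&&\pi_k=\chi\,\gamma_k(1-\gamma_k)\,w_k\cdot x .
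\end{aligned}\tag{2}$$
Set
$$q_{k,t}=\langle\chi\gamma_kx\rangle_t,\qquad p_{k,t}=\langle\pi_kx\rangle_t,\qquad\text{and note that}\quad\beta_{k,t+1}=\beta_{k,t}-\eta_5\langle\pi_k\rangle_t.\tag{3}$$
The other SGD updates are
$$\begin{aligned}
\rho_k&\leftarrow\rho_k-\eta_2Up_k,& U&\leftarrow U-\eta_1\sum_k\mu_k\big(\rho_kp_k^\top+W_k^\top v\,q_k^\top\big),\\
W_k&\leftarrow W_k-\tfrac{\eta_3}n\,v(Uq_k)^\top,& v&\leftarrow v-\eta_4\sum_k\mu_kW_kUq_k .
\end{aligned}\tag{4}$$
All maps here are pseudo-Lipschitz, so the Master Theorem applies. Define the limiting moments
$$P_{t,s}=\sum_k\mu_kp_{k,t}p_{k,s}^\top,\qquad Q_{t,s}=\sum_k\mu_kq_{k,t}q_{k,s}^\top .$$

**Proposition A.1** *(All experts share one kernel)*. In the limit,
$$a_{k,t}=-\sum_{s<t}H^a_{t,s}\,p_{k,s},\qquad w_{k,t}=-\sum_{s<t}H^w_{t,s}\,q_{k,s}.\tag{5}$$
The matrices $H^a_{t,s},H^w_{t,s}$ are functions only of $\vartheta$, the $\eta_i$, and the moments with both indices below $t$. Where these moments have nuclear norm at most $B$, the functions are bounded and Lipschitz from nuclear norm to operator norm, with constants depending only on $B,\eta,T$.

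*Proof.* Let $\mathsf U_t\in\mathbb R^d$ and $\mathsf v_t\in\mathbb R$ be the variables assigned to the columns of $U_t$ and to $v_t$. Put $A_{t,s}=\mathbb E\,\mathsf U_t\mathsf U_s^\top$ and $V_{t,s}=\mathbb E\,\mathsf v_t\mathsf v_s$. Let $\hat Z_{k,t}\in\mathbb R^d$ and $\hat Z'_{k,t}\in\mathbb R$ be the Gaussian parts of $W_{k,0}U_t$ and $W_{k,0}^\top v_t$. Define
$$\Xi_t=\sum_k\mu_k\big(Z^{\rho_{k,0}}p_{k,t}+\hat Z'_{k,t}\,q_{k,t}\big),\qquad \zeta_t=\sum_k\mu_k\,\hat Z_{k,t}\cdot q_{k,t}.$$
These are independent of $\mathsf U_0$ and $\mathsf v_0$. Since $\mu_k/\omega_k=\vartheta$,
$$\mathbb E\,\Xi_t\Xi_s^\top=\vartheta(P_{t,s}+V_{t,s}Q_{t,s}),\qquad\mathbb E\,\zeta_t\zeta_s=\vartheta\,\mathrm{tr}(A_{t,s}Q_{s,t}).\tag{6}$$
We show by induction that, with deterministic coefficients,
$$\mathsf U_t=\Gamma_t\mathsf U_0+\sum_{s<t}R_{t,s}\Xi_s,\qquad\mathsf v_t=\Gamma'_t\mathsf v_0+\sum_{s<t}R'_{t,s}\zeta_s.\tag{7}$$
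This is clear for $t=0$. Assume it up to time $t$, and put
$$G_{t,s}=\eta_3A_{t,s}-\vartheta R_{t,s},\qquad G'_{t,s}=\eta_3V_{t,s}-\vartheta R'_{t,s}.$$
By (7), $\partial\mathsf U_t/\partial\hat Z'_{k,s}=\mu_kR_{t,s}q_{k,s}$ and $\partial\mathsf v_t/\partial\hat Z_{k,s}=\mu_kR'_{t,s}q_{k,s}$. Rule (1) and the accumulated updates (4) give
$$\begin{aligned}
Z^{W_{k,t}U_t}&=\hat Z_{k,t}-\sum_{s<t}\mathsf v_s\,G_{t,s}q_{k,s},\\
Z^{W_{k,t}^\top v_t}&=\hat Z'_{k,t}-\sum_{s<t}G'_{t,s}\,\mathsf U_s\cdot q_{k,s},\\
Z^{\rho_{k,t}}&=Z^{\rho_{k,0}}-\eta_2\sum_{s<t}\mathsf U_s\cdot p_{k,s}.
\end{aligned}$$
Substituting into the updates of $U$ and $v$ yields
$$\begin{aligned}
\mathsf U_{t+1}&=\mathsf U_t-\eta_1\Xi_t+\eta_1\sum_{s<t}\big(\eta_2P_{t,s}+G'_{t,s}Q_{t,s}\big)\mathsf U_s,\\
\mathsf v_{t+1}&=\mathsf v_t-\eta_4\zeta_t+\eta_4\sum_{s<t}\mathrm{tr}(G_{t,s}Q_{s,t})\,\mathsf v_s .
\end{aligned}\tag{8}$$
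This proves (7) at time $t+1$ and defines its coefficients recursively. In particular $R_{t+1,t}=-\eta_1I$ and $R'_{t+1,t}=-\eta_4$.

Now $a_{k,t}=\mathbb E[\mathsf U_tZ^{\rho_{k,t}}]$ and $w_{k,t}=\mathbb E[\mathsf U_tZ^{W_{k,t}^\top v_t}]$. Evaluating these with (7) gives (5), where
$$H^a_{t,s}=\eta_2A_{t,s}-\vartheta R_{t,s},\qquad H^w_{t,s}=G'_{t,s}A_{t,s}-\vartheta V_{t,s}R_{t,s}.\tag{9}$$
By (6)–(9), each kernel is given by a fixed formula in $I$, $\vartheta$, the $\eta_i$ and the moments. The formula uses sums, products, transposes and traces of the form $\mathrm{tr}(XQ_{s,s'})$. The inequalities $\|X\|_{\rm op}\le\|X\|_*$ and $|\mathrm{tr}(XQ)|\le\|X\|_{\rm op}\|Q\|_*$ give the bounds, with no dependence on $d$ or $m$. ∎

The proof also applies when $p,q$ in (4) are prescribed constants. At the first step $A_{1,0}=I$ and $V_{1,0}=1$, so
$$H^w_{1,0}=\kappa I,\qquad\kappa=\eta_3+\vartheta(\eta_1+\eta_4).\tag{10}$$

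## B Proof of Theorem 4.1

### B.1 The Curve of Experts

Collect the seeds of expert $k$ into $z_k\in[0,1]^D$, with one coordinate for each distinct offset vector. For $z\in\mathbb C^D$, let $z_{(t)}$ be the coordinate used at step $t$. The original network satisfies
$$\sum_k\mu_kz_{k,t}\le1\quad\text{for all }t,\text{ with equality for softmax.}\tag{11}$$

Hold the shared quantities $H^a,H^w,\Lambda_t,f_t,\chi_t$ at their limiting values. Run (2), (3) and (5) with a variable $z$ in place of $z_k$. This defines functions $a_t(z),w_t(z),\beta_t(z),\gamma_t(z,x)$, and so on. By induction, their values at $z_k$ are those of expert $k$.

Let $\Omega_\delta$ be the set of $z\in\mathbb C^D$ whose coordinates are all within $\delta$ of $[0,1]$.

**Lemma B.1.** For any reweighted network satisfying (11), the functions
$$a_t,\quad w_t,\quad\beta_t,\quad\gamma_t/z_{(t)},\quad\pi_t/z_{(t)},\quad p_t/z_{(t)},\quad q_t/z_{(t)}\tag{12}$$
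are holomorphic and bounded by $C$ on $\Omega_\delta$, uniformly over the horizon and over $|x|\le1$. The moments, the kernels, $f_t$ and $\chi_t$ are also bounded by $C$. Here $C$ and $\delta>0$ depend only on $\eta,T$. For softmax, $\delta$ can be arbitrary, with $C$ depending on it.

*Proof.* Suppose the claim holds before time $t$. For $s,s'<t$, (11) gives $\|P_{s,s'}\|_*,\|Q_{s,s'}\|_*\le C\sum_k\mu_kz_{k,s}\le C$. Proposition A.1 then bounds the kernels at time $t$. Hence $a_t,w_t,\beta_t$ and $u_t=\beta_t+a_t\cdot x$ are holomorphic and bounded on $\Omega_\delta$. They are real on the cube $[0,1]^D$.

For softmax, equality in (11) gives $\Lambda_t\ge e^{-C}$. So $\gamma_t/z_{(t)}=e^{u_t}/\Lambda_t$ is holomorphic and bounded on the same domain.

For sigmoid, the denominator $1-z_{(t)}+z_{(t)}e^{u_t}$ is at least $e^{-C}$ on the cube. By Cauchy's estimate it is Lipschitz on $\Omega_{\delta/2}$. Its modulus is therefore at least $e^{-C}/2$ on some $\Omega_{\delta'}$, where $\delta'$ depends only on $C,\delta,D$. Replace $\delta$ by $\delta'$.

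In both cases (11) bounds $f_t=\sum_k\mu_k\gamma_{k,t}\,w_{k,t}\cdot x$, and hence $\chi_t$. Equations (2) and (3) give the claim for $\pi_t,p_t,q_t$. ∎

### B.2 Matching Moments

Let $\Psi$ be holomorphic and bounded by $C$ on $\Omega_\delta$, with values in a finite-dimensional normed space. The domain contains a product of Bernstein ellipses with some parameter $\varrho>1$, and $\varrho\to\infty$ as $\delta\to\infty$. By Cauchy's formula in each variable, the Chebyshev coefficient of $\Psi$ with multi-index $\mathbf j$ has norm at most $2^DC\varrho^{-|\mathbf j|}$, as in [11, Theorem 8.1]. Truncation gives a polynomial $\Psi_N$ of total degree below $N$ with
$$\sup_{[0,1]^D}\|\Psi-\Psi_N\|\le C'e^{-cN},\qquad c=\tfrac12\log\varrho.\tag{13}$$
The constants do not depend on the normed space. If $\Psi$ is real on the cube, so is $\Psi_N$.

Take the largest $N$ with $\binom{N+D}D-1\le r$. Then $N\ge1$ because $r\ge D$. Also $N>r^{1/D}-2$, because $r<\binom{N+1+D}{D}\le(N+2)^D$.

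**Part 1.** Apply (13) to $w_t$. The polynomial has $\binom{N-1+D}D\le r$ coefficients, and their span is the required subspace.

**Part 2.** Consider the vector of all monomials of degrees $1,\dots,N$ in $z_k$. It has at most $r$ entries. Carathéodory's theorem for cones gives $\omega\ge0$ with at most $r$ non-zero entries such that
$$\sum_k\omega_kz_k^{\mathbf j}=\sum_kz_k^{\mathbf j}\qquad(1\le|\mathbf j|\le N).\tag{14}$$
Mark the quantities of this reweighted network by tildes. It has the same $\vartheta$. It satisfies (11) by the degree-one case of (14), so Lemma B.1 applies to both networks.

Let $\Psi$ be as in (13), and let $\tilde\Psi$ be any function on the cube. By (14), the weights $\mu$ and $\tilde\mu$ give the same sum for the polynomial $z_{(t)}\Psi_N$. Together with (11), this gives
$$\Big\|\sum_k\mu_kz_{k,t}\Psi(z_k)-\sum_k\tilde\mu_kz_{k,t}\tilde\Psi(z_k)\Big\|\le2C'e^{-cN}+\sup_{[0,1]^D}\|\Psi-\tilde\Psi\|.\tag{15}$$

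Call two corresponding quantities *close* if they differ by at most $Ce^{-cN}$, uniformly on the cube and in $|x|\le1$. Suppose the functions (12) are close before time $t$.

- For $s,s'<t$, apply (15) at time $s$ to $\Psi=(p_s/z_{(s)})\,p_{s'}^\top$, in nuclear norm, and likewise to $q$. The moments are close.
- By Proposition A.1 the kernels are close. So are $a_t,w_t,\beta_t$, by (3) and (5).
- For softmax, (15) with $\Psi=e^{u_t}$ shows that $\Lambda_t$ is close. For either gate the denominators are bounded below, so $\gamma_t/z_{(t)}$ is close.
- Apply (15) to $\Psi=(\gamma_t/z_{(t)})\,w_t\cdot x$. Then $f_t$ is close, and so is $\chi_t$.
- By (2) and (3), the remaining functions in (12) are close.

This completes the induction and proves Part 2. For softmax, $\delta$ is arbitrary and hence so is $c$. ∎

## C Proof of Theorem 4.2

Here $\mu_k=\vartheta=1/m$, $z_k=\sigma(b_k)$ and $\kappa=\eta(1+2\vartheta)$. We take $\eta_0\le1/2$. Constants may depend on $\eta$ and $\sigma_b$.

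### C.1 The Three Batches

Put $J=2r+3$ and $L=C_1J$, with the integer $C_1$ chosen in Lemma C.1. Let $\tau_1,\dots,\tau_L$ be the Chebyshev points of $[-1,1]$. Use $d=L+2$ and an orthonormal basis $e_0,e_*,e_1,\dots,e_L$. The batches are:

- **Step 0:** the example $(e_0,1)$.
- **Step 1:** the four examples $\big(\tfrac12(\epsilon e_0+\epsilon'e_*),\ \epsilon\epsilon'\big)$ with $\epsilon,\epsilon'\in\{\pm1\}$.
- **Step 2:** the $2L$ examples $\big(\tfrac12(\tau_le_*\pm e_l),\ \pm1\big)$.

Write $\alpha(z)=z^2(1-z)$ and $m_2=\frac1m\sum_kz_k^2$.

**Step 0.** Here $w_0=0$ and $\chi=-1$, so $q_0=-ze_0$ and $p_0=0$. By (10), $w_1=\kappa ze_0$. Also $a_1=0$ and $\beta_1=0$.

**Step 1.** Here $\chi=\frac12\kappa m_2\epsilon-\epsilon\epsilon'$. Averaging over the four examples gives
$$q_1=\tfrac14\kappa m_2z\,e_0,\qquad p_1=-\tfrac14\kappa\alpha(z)\,e_*,\qquad\beta_2=-\tfrac14\eta_5\kappa^2m_2\,\alpha(z).$$
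All moments so far are diagonal. So the kernels are diagonal, $w_2$ is parallel to $e_0$, and $a_2$ is parallel to $e_*$.

**Step 2.** Every expert outputs zero on this batch. Thus $\chi=\mp1$, $p_2=0$ and $\beta_3=\beta_2$. The two examples with index $l$ have the same gates, so $q_2\perp e_*$.

For indices up to 2 we now have $Q_{t,s}e_*=0$, and $P_{t,s}=0$ when $s<t$. Hence (8) gives $\Gamma_te_*=e_*$ and $R_{t,s}e_*=-\eta e_*$ for $s<t\le3$. Since $\Xi_0\cdot e_*=0$, we also have $A_{t,1}e_*=\Gamma_te_*=e_*$. By (5) and (9),
$$a_2=a_3=\tfrac14\eta(1+\vartheta)\kappa\,\alpha(z)\,e_* .$$
At times 2 and 3, the value of $\gamma$ at $x=\frac12(\tau e_*+\xi)$ with $\xi\perp e_*$ is therefore
$$\varphi(z,\tau)=\sigma\big(\mathrm{logit}\,z+\alpha(z)(\lambda\tau+\lambda')\big),\qquad\text{with }\ \eta^2/8\le\lambda\le\eta^2,\quad|\lambda'|\le1 .$$
It follows that $q_2=-\frac1{2L}\sum_l\varphi(z,\tau_l)e_l$. Since $q_0$ and $q_1$ are linear in $z$, there is a vector $\bar w$ such that
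$$w_3(z)=z\bar w+\frac1{2L}H^w_{3,2}\sum_l\varphi(z,\tau_l)\,e_l.\tag{16}$$

Lemma B.1, used with learning rate bound 1, bounds the moments by an absolute constant. Then (6)–(8) give $A_{3,2}=I+O(\eta)$ and $V_{3,2}=1+O(\eta)$, so $H^w_{3,2}=\kappa I+O(\eta^2)$. Choose $\eta_0$ so that its least singular value is at least $\eta/2$.

### C.2 The Gates Are Quantitatively Independent

Put $\theta(z)=(\mathrm i\pi-\mathrm{logit}\,z)/\alpha(z)$. Then $\varphi=1/\Delta$, where
$$\Delta(z,\tau)=1-\exp\big(-\alpha(z)(\lambda\tau+\lambda'-\theta(z))\big).$$
This function is entire in $\tau$ and vanishes at $\tau^*(z)=(\theta(z)-\lambda')/\lambda$. The derivative of $\mathrm{Im}\,\theta=\pi/\alpha$ is non-zero at $z=1/2$. Since $|1-e^{-\zeta}|\ge|\zeta|/2$ for $|\zeta|\le1/2$, there are an interval $\mathcal I$ around $1/2$ and $c_0>0$ with
$$|\Delta(z,\tau^*(z'))|\ge c_0|z-z'|\qquad(z,z'\in\mathcal I).\tag{17}$$
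Divide $\mathcal I$ into $2J$ equal parts, and let $\mathcal I_1,\dots,\mathcal I_J$ be every second part.

**Lemma C.1.** If $C_1$ is large enough, then for any points $\hat z_i\in\mathcal I_i$, the $J\times L$ matrix $[\varphi(\hat z_i,\tau_l)]$ has $J$-th singular value at least $e^{-CJ}$.

*Proof.* Let $\mathbf c\in\mathbb R^J$ be a unit vector, and put
$$h(\tau)=\sum_ic_i\varphi(\hat z_i,\tau),\qquad F(\tau)=h(\tau)\prod_j\Delta(\hat z_j,\tau)=\sum_ic_i\prod_{j\ne i}\Delta(\hat z_j,\tau).$$
Choose $i$ with $|c_i|\ge J^{-1/2}$. At $\tau^*(\hat z_i)$ only the $i$-th term of $F$ survives. We have $|\hat z_i-\hat z_j|\ge|i-j|\,|\mathcal I|/(2J)$, so (17) gives
$$|F(\tau^*(\hat z_i))|\ge J^{-1/2}\Big(\frac{c_0|\mathcal I|}{2J}\Big)^{J-1}(i-1)!\,(J-i)!\ \ge\ e^{-CJ}.$$
The last step uses $(i-1)!\,(J-i)!\ge(J-1)!/2^{J-1}$.

Let $\mathcal E_\varrho$ be the filled Bernstein ellipse of $[-1,1]$ with parameter $\varrho$. Fix $\varrho$, depending only on $\eta$, so that $\mathcal E_\varrho$ contains $\tau^*(\mathcal I)$. Hadamard's three-circles theorem [6], applied to $F((\zeta+\zeta^{-1})/2)$ with radii $1,\varrho,\varrho^2$, gives
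$$\max_{\mathcal E_\varrho}|F|^2\le\max_{[-1,1]}|F|\cdot\max_{\mathcal E_{\varrho^2}}|F|.$$
Each factor $\Delta$ is bounded on $\mathcal E_{\varrho^2}$, so the last maximum is at most $e^{CJ}$. Hence $\max_{[-1,1]}|F|\ge e^{-CJ}$. Dividing by the factors $\Delta$ gives $\max_{[-1,1]}|h|\ge e^{-C_2J}$, where $C_2$ does not depend on $L$.

On $\mathcal E_2$ the argument of $\sigma$ has imaginary part less than $\pi/2$ in modulus. So $|\varphi|\le1$ and $|h|\le\sqrt J$ there. The interpolant of $h$ at the $L$ Chebyshev points thus has error at most $8\sqrt J\,2^{-L}$, and the Lebesgue constant is at most $L$ [11, Theorems 8.2 and 15.2]. For large $C_1$ this gives $\max_l|h(\tau_l)|\ge e^{-C_2J}/(2L)$, which proves the lemma. ∎

### C.3 Conclusion

The density of $z_k$ is bounded below on $\mathcal I$. So each $\mathcal I_i$ has probability at least $2c_1/J$ for some $c_1>0$. By Chernoff's bound, with probability at least $1-Je^{-c_1m/(4J)}$, each contains at least $c_1m/J$ seeds. We work on this event.

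Put $\boldsymbol\varphi_k=(\varphi(z_k,\tau_l))_{l\le L}$ and $\Sigma=\frac1m\sum_k\boldsymbol\varphi_k\boldsymbol\varphi_k^\top$. Let $\Pi$ be the orthogonal projection onto any subspace of $\mathbb R^L$ of codimension at most $J-1$. If we pick one expert from each $\mathcal I_i$, Lemma C.1 shows that the sum of their $|\Pi\boldsymbol\varphi_k|^2$ is at least $e^{-CJ}$. Averaging over all such choices gives $\mathrm{tr}(\Pi\Sigma)\ge(c_1/J)e^{-CJ}$. Since $L=C_1J$, the subspace contains a unit vector $\nu$ with
$$\max_l|(\Sigma\nu)_l|\ge L^{-1/2}\,\nu^\top\Sigma\nu\ge e^{-CJ}.\tag{18}$$

For $\nu\in\mathbb R^L$ put $\xi=\frac\eta2(H^w_{3,2})^{-\top}\sum_l\nu_le_l$, so that $|\xi|\le|\nu|$. Require $\xi$ to be orthogonal to $e_*$, to $\bar w$, and to the $2r$ vectors through which $\tilde f$ depends on $x$. These are $J-1$ linear conditions on $\nu$, so some unit $\nu$ satisfies them and (18).

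The points $x_l^\pm=\frac12(\tau_le_*\pm\xi)$ lie in the unit ball, and $\tilde f(x_l^+)=\tilde f(x_l^-)$. On the other hand, (16) gives
$$f_3(x_l^+)-f_3(x_l^-)=\frac1m\sum_k\varphi(z_k,\tau_l)\,\xi\cdot w_{k,3}=\frac\eta{4L}(\Sigma\nu)_l .$$
By (18), $\tilde f$ has error at least $e^{-Cr}$ at one of these points.

For the diversity bound, let $E$ have dimension at most $r$, and replace the $2r$ conditions by $\xi\perp E$. The middle expression is then at most $\max_k\mathrm{dist}(w_{k,3},E)$ in modulus. Hence $\mathrm{div}_r(3)\ge e^{-Cr}$. ∎

## D Proof of Proposition 5.1

Given $U_0$, the vectors $\sqrt n\,a_{k,0}$ are independent $\mathcal N(0,U_0^\top U_0/n)$. They therefore converge in law to independent standard Gaussians. Ties have probability zero, so the sets $S_i$ of experts selected by $e_i$ converge in law to independent uniform subsets of size $m/2$.

Since $a_{k,0},w_{k,0}\to0$, we have $p_{k,0}\to0$ and $q_{k,0}=-\frac1{2d}\sum_{i:\,k\in S_i}e_i+o_{\mathbb P}(1)$.

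By (4), $w_{k,1}$ is a polynomial of degree at most three in $(p,q)$, with random coefficients. By (10), it converges to $-\kappa q_k$ at every deterministic $(p,q)$. Interpolation shows that its coefficients converge, so we may substitute the random $(p,q)$:
$$w_{k,1}=\frac\kappa{2d}\sum_{i:\,k\in S_i}e_i+o_{\mathbb P}(1),\qquad\kappa\ge\eta .$$
The $m\times d$ matrix of experts thus converges in law to $\frac\kappa{4d}(\mathbf 1\mathbf 1^\top+X)$. The columns of $X$ are independent uniform sign vectors with sum zero.

Let $\mathcal R=X^\top X/m-I$. Its diagonal is zero, and each other entry has second moment $1/(m-1)$. Since $m\ge100d$, Markov's inequality gives $\|\mathcal R\|_F^2\le d/10$ with probability at least $0.9$.

On this event let $\Pi$ be any orthogonal projection of rank $j\ge d/2$. Using $\mathbf 1^\top X=0$,
$$\frac1m\|(\mathbf 1\mathbf 1^\top+X)\Pi\|_F^2\ \ge\ \frac1m\|X\Pi\|_F^2\ \ge\ j-\sqrt{jd/10}\ \ge\ \frac d4 .$$
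Take $\Pi$ to project onto $E^\perp$, where $\dim E\le r=d/2$. Some limiting expert is then at distance at least $\kappa/(8\sqrt d)>\eta/(12\sqrt r)$ from $E$. The claim follows because $\mathrm{div}_r$ is continuous in the experts. ∎

## E Extension to Non-linear Experts

We prove Theorem 4.3. Here $\omega=\mathbf 1$ and $\mu_k=\vartheta$.

**The limit.** Let $\psi_{k,t}\in\mathbb R^d$ and $o_{k,t}\in\mathbb R$ be the variables assigned to $Y_{k,t}U_t$ and $W_{k,t}^\top v_t$. Then $f_{k,t}(x)=\mathbb E[o_{k,t}\phi(\psi_{k,t}\cdot x)]$, which replaces $w_k\cdot x$ in (2). Define
$$\mathsf q_{k,t}=\langle\chi\gamma_k\,o_{k,t}\,\phi'(\psi_{k,t}\cdot x)\,x\rangle_t,\qquad\mathsf q'_{k,t}=\langle\chi\gamma_k\,\phi(\psi_{k,t}\cdot x)\rangle_t,$$
and let $\mathbf q_k\in\mathbb R^{n\times d}$ and $\mathbf q'_k\in\mathbb R^n$ be their finite-width versions. The router updates are unchanged. The others are
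$$\begin{aligned}
Y_k&\leftarrow Y_k-\tfrac{\eta_3}n\mathbf q_kU^\top,&U&\leftarrow U-\eta_1\sum_k\mu_k(\rho_kp_k^\top+Y_k^\top\mathbf q_k),\\
W_k&\leftarrow W_k-\tfrac{\eta_3}n\,v\,\mathbf q_k'^\top,&v&\leftarrow v-\eta_4\sum_k\mu_kW_k\mathbf q'_k .
\end{aligned}$$
Redefine $\Xi_t=\sum_k\mu_k(Z^{\rho_{k,0}}p_{k,t}+\hat Z^{Y_{k,0}^\top\mathbf q_{k,t}})$ and $\zeta_t=\sum_k\mu_k\hat Z^{W_{k,0}\mathbf q'_{k,t}}$. Their covariances are
$$\vartheta\sum_k\mu_k\big(p_{k,t}p_{k,s}^\top+\mathbb E\,\mathsf q_{k,t}\mathsf q_{k,s}^\top\big)\qquad\text{and}\qquad\vartheta\sum_k\mu_k\,\mathbb E\,\mathsf q'_{k,t}\mathsf q'_{k,s}.\tag{19}$$

Assume (7) up to time $t$, and define $A,V,G,G',H^a$ as in Appendix A. Rule (1) gives
$$\psi_{k,t}=\hat\psi_{k,t}-\sum_{s<t}G_{t,s}\mathsf q_{k,s},\qquad o_{k,t}=\hat o_{k,t}-\sum_{s<t}G'_{t,s}\mathsf q'_{k,s},\qquad a_{k,t}=-\sum_{s<t}H^a_{t,s}p_{k,s}.\tag{20}$$
The Gaussian processes $\hat\psi_k$ and $\hat o_k$ are independent, with covariances $A$ and $V$ for every $k$. Rule (1) also gives
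$$\mathsf U_{t+1}=\mathsf U_t-\eta_1\Big(\Xi_t+\sum_{s\le t}B_{t,s}\mathsf U_s\Big),\qquad\mathsf v_{t+1}=\mathsf v_t-\eta_4\Big(\zeta_t+\sum_{s\le t}B'_{t,s}\mathsf v_s\Big),$$
where
$$\begin{aligned}
B_{t,s}&=\sum_k\mu_k\,\mathbb E\Big[\frac{\partial\mathsf q_{k,t}}{\partial\hat\psi_{k,s}}-\mathbf 1_{s<t}\big(\eta_3\mathsf q_{k,t}\mathsf q_{k,s}^\top+\eta_2p_{k,t}p_{k,s}^\top\big)\Big],\\
B'_{t,s}&=\sum_k\mu_k\,\mathbb E\Big[\frac{\partial\mathsf q'_{k,t}}{\partial\hat o_{k,s}}-\mathbf 1_{s<t}\,\eta_3\mathsf q'_{k,t}\mathsf q'_{k,s}\Big].
\end{aligned}$$
This proves (7) at time $t+1$. The law of the recursion (20) depends on $k$ only through $z_k$. As in Appendix B, we run it with a variable $z\in[0,1]$, now using one copy of $(\hat\psi,\hat o)$.

**Smoothness.** Call a smooth scalar or vector function of $(z,\hat\psi,\hat o)$ *tame* if it satisfies the following condition. The function, and all its mixed derivatives in $z$ and along any fixed unit direction of the Gaussian variables, have all moments bounded. The bounds may depend only on the orders and on $\eta,T,\phi$.

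By the chain rule and the inequalities of Hölder and Minkowski, tameness is preserved by sums, products, batch averages, bounded linear maps and composition with $\phi$ or $\phi'$. It is also preserved by expectation, because the uniform moment bounds justify differentiating under it.

Suppose that $\mathsf q_s/z$, $\mathsf q'_s/z$, $p_s/z$ and $\pi_s/z$ are tame for $s<t$. By (11), the covariances (19) and the coefficients $B,B'$ with indices below $t$ are bounded in operator norm. So the coefficients in (7), and $A,V,G,G',H^a$, are bounded up to time $t$.

For $|x|\le1$, the variables $\hat\psi_t\cdot x$ and $\hat o_t$ are now tame. By (20), so are $\psi_t\cdot x$, $o_t$, $a_t$ and the expert function $f_t(z;x)$. The logit increment $u_t$ is deterministic and tame, and the denominators in (2) are at least $e^{-C}$. Hence $\gamma_t/z$ is tame. By (11), the output and $\chi_t$ are bounded. Therefore $\mathsf q_t/z$, $\mathsf q'_t/z$, $\pi_t/z$ and $p_t/z$ are tame, which closes the induction.

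**Approximation.** All $z$-derivatives of $f_t(z;x)$, $e^{u_t}$ and $\gamma_t/z$ are thus bounded uniformly in $x$. By repeated integration by parts, the Chebyshev series in $z$ of these functions and of their products, truncated below degree $r$, have error at most $Cr^{-A}$.

The first $r$ Chebyshev coefficients of $f_t(z;x)$ are functions of $x$, and their span proves Part 1. For Part 2, repeat (15) with $N=r$, $\tilde\Psi=\Psi$ and this error bound. For sigmoid, take $\Psi=(\gamma_t/z)f_t(z;x)$. For softmax, take $\Psi=e^{u_t}f_t(z;x)$ for the numerator and $\Psi=e^{u_t}$ for the normaliser. The normaliser is at least $e^{-C}$ for both sets of weights, so the two quotients differ by at most $Cr^{-A}$. ∎
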